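\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill$\Box$\medskip}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}

\title{Which Penalties Have the Fusing Property\\ for Every Convex Loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-dimensional fused lasso, neighboring variables that become equal stay equal as the regularization coefficient grows. Lu showed that this \emph{fusing property} holds for arbitrary convex losses. We ask which other penalties have it. The penalty is a polyhedral seminorm, the loss is separable, closed, convex and coercive, and ties are broken by least norm.

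We prove a necessary and sufficient condition and turn it into complete lists for three families. A generalized lasso penalty $\|Dx\|_1$, with parallel rows merged, has the property exactly when each column of $D$ has at most two nonzero entries, of equal magnitude. An irreducible symmetric submodular penalty has it exactly when it is a multiple of a chain, a cycle, the range, a double range, or one exceptional penalty on four variables. A polyhedral absolute norm has it exactly when it is built from sums and maxima that use each variable once.

For symmetric submodular penalties, which include total variation on every weighted graph and hypergraph, we also prove a dichotomy. Either the fused groups of the $n$ variables change at most $n-1$ times for all losses, or they change infinitely often for some smooth, strongly convex losses.
\end{abstract}

\section{Introduction}
This paper concerns the path of solutions to the following class of regularized problems:
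\begin{equation}\label{prob}
(\text{RP})\quad \min_{x\in\mbR^n}\ \sum_{i=1}^n f_i(x_i)+\lambda R(x),\qquad \lambda\ge 0.
\end{equation}
By \emph{convex losses} we always mean closed proper convex functions $f_i:\mbR\to\mbR\cup\{+\infty\}$ that tend to $+\infty$ as $|x_i|\to\infty$. This allows box constraints and the quantile and Huber losses. The penalty $R$ is a nonzero polyhedral seminorm: $R(x)=\max_{s\in P}\ip{s}{x}$ for a polytope $P=-P$. We write $x(\lambda)$ for the optimal solution of least Euclidean norm.

The fused lasso is the case of the chain, $R(x)=\sum_i|x_i-x_{i+1}|$. Lu \cite{Lu20} showed that on the chain, for any convex losses, fused neighbors never separate. The path is therefore a hierarchy of segmentations with at most $n-1$ fusing values of $\lambda$. Both the bounds and the algorithm of \cite{Lu20} rest on this fact. We determine how far it extends.

Every polyhedral penalty attaches to a point $x$ a subspace $L(x)$, formed by the directions that preserve all the ties that $R$ sees in $x$. On the chain, $L(x)$ consists of the vectors that are constant on each fused group of $x$. We say that $R$ has the \emph{fusing property} if, for all convex losses, $L(x(\lambda))$ can only shrink as $\lambda$ grows.

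Call a nonzero vector of minimal support in $L(x)$ a \emph{move}. We prove that $R$ has the fusing property if and only if its slope along every move $v$ is $0$ or $\pm R(v)$ (Theorem~\ref{thm:criterion}). We then find all the penalties that meet this condition in three families.
\begin{enumerate}
\item \emph{Generalized lasso} (Theorem~\ref{thm:network}). If the rows of $D$ are nonzero and pairwise nonparallel, then $\|Dx\|_1$ has the fusing property if and only if $D$ is, up to column scaling, the node-arc incidence matrix of a bidirected network. The variables sit on the arcs and the penalty terms on the nodes.
\item \emph{Symmetric submodular penalties} (Theorem~\ref{thm:submodular}). Up to scale, the irreducible ones with the fusing property are the chain, the cycle, the range $\max_i x_i-\min_i x_i$, the double ranges defined in Section~\ref{sect:submodular}, and the sum of absolute deviations of four numbers from their median.
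\item \emph{Absolute norms} (Theorem~\ref{thm:absolute}). A polyhedral norm that depends only on $|x_1|,\dots,|x_n|$ has the fusing property if and only if it is a formula in $+$ and $\max$ in which each variable occurs once, as $c_j|x_j|$.
\end{enumerate}
Every other irreducible symmetric submodular penalty admits smooth, strongly convex losses for which two groups fuse and split infinitely often (Theorem~\ref{thm:infinite}). So in that family, the five listed types are also the only ones whose number of fusing values has any bound independent of the losses.

\subsection{Applications of the classification}
The first list contains problems that do not look like a fused lasso. One is transport with convex costs and softly enforced marginals:
\[
\min_x\ \sum_{i,j}f_{ij}(x_{ij})+\lambda\sum_i\Bigl|\sum_j x_{ij}-a_i\Bigr|+\lambda\sum_j\Bigl|\sum_i x_{ij}-b_j\Bigr|.
\]
Another is the reconciliation of estimates in a hierarchy, where each internal node $u$ of a rooted tree is charged $|x_u-\sum_{c\text{ child of }u}x_c|$. In both, every violation moves monotonically toward zero, for all convex losses (Corollary~\ref{cor:flows}).

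The lists also exclude many common penalties. Among connected weighted graphs, only paths and cycles with equal weights have the fusing property. Two-dimensional image grids, branching trees, chains with unequal weights, and all-pairs fusion of four or more variables all admit infinitely many splits. Linear trend filtering on four or more points also lacks the property.

\subsection{Existing results on nested paths}
Most earlier work concerns the squared loss. Friedman et al.\ \cite{FHHT07} prove the fusing property on the chain, and Hoefling \cite{Hoe10} derives an $O(n\log n)$ path algorithm from it. Cristoferi et al.\ \cite{CFFI25} prove a continuum version. Tibshirani and Taylor \cite{TT11} obtain nested paths when $DD^T$ is diagonally dominant, and Burger et al.\ \cite{BGMEC16} study related conditions for one-homogeneous penalties. Hastie et al.\ \cite{HTTW07} study when lasso paths are monotone.

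The closest result to our second list is that of Bach \cite[Proposition 4]{Bach11}. It gives a sufficient condition for a submodular penalty to have an agglomerative path under the squared loss. All functions of cardinality satisfy it. Bento, Furmaniak and Ray \cite{BFR18} show that on weighted chains with the squared loss, splits occur and the worst-case number of events is $\Theta(n^2)$. Theorem~\ref{thm:infinite} shows that neither of these two results survives the passage to general convex losses. For such losses, our starting point is the chain theorem of \cite{Lu20}.

The positive half of the first list has close relatives. These include the growth of active regions in partial transport \cite{CM10}, the gradient flow of $\int|\operatorname{div}u|$ \cite{BCNO11}, and steepest descent for M-convex functions \cite{Shi22}. The exchange argument of Section~\ref{sect:length} follows a familiar pattern from sensitivity and proximity theorems \cite{GV85,HS90}. Case 3 of Lemma~\ref{lem:nocut} is a version of an argument on crossing families due to Cunningham and Edmonds \cite{CE80}. What we contribute is the exact criterion, the completeness of the three lists, and the dichotomy.

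\subsection{Overview}
Section~\ref{sect:length} proves a sharp bound on how far the solution can travel, valid for every polyhedral seminorm. Section~\ref{sect:criterion} deduces the criterion. Section~\ref{sect:lists} derives the three lists, and Section~\ref{sect:infinite} proves the dichotomy. Section~\ref{sect:conclusion} concludes.

\section{Bounding the length of the path of solutions}\label{sect:length}

\paragraph{Notation and preliminaries.}
The subdifferential $\partial R(x)$ is the face of $P$ on which $\ip{\cdot}{x}$ is largest. The \emph{cell} of $x$ is the set $C$ of points with the same subdifferential. There are finitely many cells, and each is a relatively open convex cone. We define $L(x)$ as the linear span of $C$. On $C$, the penalty agrees with a linear function $\ell_x:L(x)\to\mbR$, which we call the \emph{slope}. The first two facts below are standard properties of the normal fan of $P$.
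\begin{itemize}
\item[(P1)] The affine hull of $\partial R(x)$ is $\{s:\ip{s}{v}=\ell_x(v)\text{ for all }v\in L(x)\}$. In particular, $|\ell_x(v)|\le R(v)$.
\item[(P2)] The closure of $C$ is $\overline C=\{y:\partial R(x)\subseteq\partial R(y)\}$. For $y\in\overline C$ we have $R(y)=\ell_x(y)$ and $L(y)\subseteq L(x)$. The last inclusion is strict if $y\notin C$.
\item[(P3)] Let $s$ lie in the relative interior of $\partial R(x)$, and $s^0$ in its affine hull. Then there is $\tau_0\in(0,1)$ such that $s-\tau s^0\in(1-\tau)\,\partial R(y)$ for all $\tau\in[0,\tau_0]$ and $y\in\overline C$.
\end{itemize}
Fact (P3) follows from (P2), because $(s-\tau s^0)/(1-\tau)$ lies in the affine hull and tends to $s$ as $\tau\to0$.

\begin{Def}
A \emph{move} at $x$ is a nonzero vector of $L(x)$ whose support is minimal under inclusion among the nonzero vectors of $L(x)$.
\end{Def}
If $v$ is a move, every vector of $L(x)$ supported inside $\supp v$ is a multiple of $v$. So there are finitely many moves up to scaling. We use the following theorem of Rockafellar \cite{Roc69}, which holds for any subspace of $\mbR^n$.
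\begin{itemize}
\item[(P4)] Every nonzero $w\in L(x)$ is a sum of moves $v^1,\dots,v^m$ such that $v^k_iw_i>0$ whenever $v^k_i\ne0$.
\end{itemize}

A \emph{weighted least squares} loss has the form $\frac12(x-a)^TW(x-a)$, with $W$ diagonal and positive definite. Such losses can steer the path along nearly any move of nonzero slope.

\begin{Lem}\label{lem:steer}
Let $\bar x$ have cell $C$, and let $v$ be a move at $\bar x$ of positive slope. There are vectors $w\in L(\bar x)$ arbitrarily close to $v$ with the following property. For some $\tau_0\in(0,1)$ and every $\rho>0$, there is a weighted least squares loss for which
\[
x(1-\tau)=\rho\bar x+\tau w\quad\text{whenever }0\le\tau\le\tau_0\text{ and }\rho\bar x+\tau w\in\overline C.
\]
\end{Lem}
\begin{proof}
Write $L=L(\bar x)$ and $\ell=\ell_{\bar x}$. For $M\ge1$, let $W_M$ be diagonal with entries $1$ on $\supp v$ and $M$ elsewhere. Let $w_M$ minimize $w^TW_Mw$ over $w\in L$ with $\ell(w)=\ell(v)$. Since $w_M^TW_Mw_M\le\|v\|_2^2$, the vectors $w_M$ are bounded, and every limit point as $M\to\infty$ is supported inside $\supp v$. Such a limit point is a multiple of $v$ with the same slope. Hence $w_M\to v$.

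Fix $w=w_M$. Its optimality gives $\ip{W_Mw}{u}=c\,\ell(u)$ for all $u\in L$, and taking $u=w$ shows that $c>0$. Put $W=W_M/c$ and $s^0=Ww$. By (P1), $s^0$ lies in the affine hull of $\partial R(\bar x)$. Choose $s$ and $\tau_0$ as in (P3), and let $a=\rho\bar x+W^{-1}s$. If $y=\rho\bar x+\tau w\in\overline C$ and $0\le\tau\le\tau_0$, then
\[
W(a-y)=s-\tau s^0\in(1-\tau)\,\partial R(y).
\]
This is the optimality condition of RP for $\lambda=1-\tau$.
\end{proof}

\begin{Thm}\label{thm:length}
Let $N$ be any seminorm. Let $\kappa_N$ be the largest value of $N(v)/|\ell_x(v)|$ over all points $x$ and all moves $v$ at $x$ of nonzero slope. Then, for all convex losses and $0\le\lambda\le\mu$,
\begin{equation}\label{eq:length}
N\bigl(x(\lambda)-x(\mu)\bigr)\le\kappa_N\bigl(R(x(\lambda))-R(x(\mu))\bigr).
\end{equation}
No smaller constant works, even for weighted least squares.
\end{Thm}
\begin{proof}
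Write $f(x)=\sum_if_i(x_i)$. In the first two steps, each $f_i$ is strictly convex on its domain.

\emph{Step 1: both solutions lie in one cell.} Let $\lambda<\mu$, and suppose that $x=x(\lambda)$ and $y=x(\mu)$ are distinct points of a cell with slope $\ell$. Decompose $x-y=\sum_kv^k$ by (P4), and let $v$ be one of the terms. For small $t>0$, the points $x-tv$ and $y+tv$ stay in the cell. So optimality of $x$ and $y$ gives
\[
f(x-tv)-\lambda t\,\ell(v)\ge f(x),\qquad f(y+tv)+\mu t\,\ell(v)\ge f(y).
\]
For $i\in\supp v$, the numbers $x_i-tv_i$ and $y_i+tv_i$ lie strictly between $x_i$ and $y_i$, and their sum is $x_i+y_i$. Strict convexity gives $f(x-tv)+f(y+tv)<f(x)+f(y)$. Adding the two displayed inequalities now shows that $(\mu-\lambda)\ell(v)>0$. Every term therefore has positive slope, and
\[
N(x-y)\le\sum_kN(v^k)\le\kappa_N\sum_k\ell(v^k)=\kappa_N\bigl(R(x)-R(y)\bigr).
\]

\emph{Step 2: arbitrary $\lambda<\mu$.} The path is continuous. Indeed, it is locally bounded by coercivity, its limit points are optimal because $f$ is closed, and the optimum is unique. For a cell $C$, let $T_C$ be the closure of $\{\nu\in[\lambda,\mu]:x(\nu)\in C\}$. By Step 1 and continuity, (\ref{eq:length}) holds between any two values in $T_C$.

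Put $\nu_0=\lambda$. If $\nu_j<\mu$, some cell $C$ contains $x(\nu)$ for a sequence of values $\nu$ decreasing strictly to $\nu_j$. Then $\nu_j\in T_C$, and we put $\nu_{j+1}=\max T_C>\nu_j$. No cell can be chosen twice, so we reach $\mu$ in finitely many steps. Summing the inequalities for the pairs $(\nu_j,\nu_{j+1})$ gives (\ref{eq:length}).

\emph{Step 3: general losses.} Add $\eta\|x\|_2^2$ to $f$. For each $\lambda$, the new solution has norm at most $\|x(\lambda)\|_2$, and its original objective value is within $\eta\|x(\lambda)\|_2^2$ of the optimum. Hence it tends to $x(\lambda)$ as $\eta\downarrow0$, and (\ref{eq:length}) passes to the limit.

\emph{Sharpness.} Apply Lemma~\ref{lem:steer} to a move that attains $\kappa_N$, with $\rho=1$ and $\tau$ small. Between $\lambda=1-\tau$ and $\mu=1$, the required constant is $N(w)/\ell_{\bar x}(w)$, which is arbitrarily close to $\kappa_N$.
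\end{proof}

For the chain with box constraints of width at most $U$, Lu \cite{Lu20} obtains an $\epsilon$-accurate path with $O(n^2U/\epsilon)$ pieces. Theorem~\ref{thm:length} saves a factor of $n$ and covers every unweighted graph.

\begin{Cor}\label{cor:eps}
Let $R(x)=\sum_{ij\in E}|x_i-x_j|$ for a graph with $m$ edges, and let the domain of each convex loss have length at most $U$. Then $[0,\infty)$ can be divided into at most $2mU/\epsilon+1$ intervals such that $\|x(\lambda)-x(\mu)\|_\infty<\epsilon$ within each of them.
\end{Cor}
\begin{proof}
The moves are the multiples of the indicator vectors of fused groups. The slope of such an indicator is an integer, so $\kappa_N\le1$ for $N=\|\cdot\|_\infty$. The quantity $R(x(0))-R(x(\lambda))$ is nondecreasing in $\lambda$ and lies in $[0,2mU]$. Group the values of $\lambda$ by the integer part of this quantity divided by $\epsilon$.
\end{proof}

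\section{Characterizing the fusing property}\label{sect:criterion}
\begin{Def}
A path is \emph{nested} if $L(x(\mu))\subseteq L(x(\lambda))$ whenever $\lambda\le\mu$. The penalty $R$ has the \emph{fusing property} if the path is nested for all convex losses.
\end{Def}

\begin{Thm}\label{thm:criterion}
For a polyhedral seminorm $R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $R$ has the fusing property.
\item[(b)] The path is nested for every weighted least squares loss.
\item[(c)] Every move $v$ at every point $x$ satisfies $\ell_x(v)\in\{0,\pm R(v)\}$.
\item[(d)] For all convex losses and $\lambda\le\mu$, we have $R(x(\lambda))=R(x(\mu))+R(x(\lambda)-x(\mu))$.
\end{enumerate}
\end{Thm}
\begin{proof}
Clearly (a) implies (b). If (c) holds, then $\kappa_R=1$, and (d) follows from Theorem~\ref{thm:length} and the triangle inequality.

Assume (d). Put $x=x(\lambda)$ and $y=x(\mu)$, and take $s\in\partial R(x)$. Then
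\[
\ip{s}{y}+\ip{s}{x-y}=R(x)=R(y)+R(x-y).
\]
Each term on the left is at most the corresponding term on the right, so $\ip{s}{y}=R(y)$. Thus $\partial R(x)\subseteq\partial R(y)$, and (P2) gives (a).

Finally, suppose that (c) fails. By (P1), after a change of sign some move $v$ at some point $\bar x$ satisfies $0<\ell_{\bar x}(v)<R(v)$. Let $C$ be the cell of $\bar x$. Take $w$ in Lemma~\ref{lem:steer} so close to $v$ that $\ell_{\bar x}(w)<R(w)$. Then $w\notin\overline C$ by (P2). Hence the ray $\bar x+\theta w$ leaves $C$ at some finite $\theta^*>0$, at a point of $\overline C\setminus C$. With $\rho=\tau_0/\theta^*$, the lemma gives $x(1)\in C$ and $x(1-\tau_0)\in\overline C\setminus C$. By (P2), $L(x(1-\tau_0))$ is strictly smaller than $L(x(1))$, so (b) fails.
\end{proof}

On the chain, a move shifts one fused group. The group has at most two neighbors, and each contributes $\pm1$ to the slope. So (c) holds, and we recover the theorem of \cite{Lu20}.

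Every $L(x)$ contains $\ker R=\{v:R(v)=0\}$. Counting dimensions gives the following bound.
\begin{Cor}\label{cor:count}
If $R$ has the fusing property, then $L(x(\lambda))$ changes at most $r=n-\dim\ker R$ times along any path.
\end{Cor}
The binary search of \cite{Lu20} therefore applies to every such penalty. In each round, at most $r$ intervals have different subspaces at their two ends, and only those are halved. So $2+r\lceil\log_2(\Lambda/\delta)\rceil$ exact solutions of RP locate all fusing values in $[0,\Lambda]$ to within $\delta\le\Lambda$.

\section{Classifying the penalties with the fusing property}\label{sect:lists}
Condition (c) is unchanged when a variable is multiplied by a nonzero constant. We use this freely.

\subsection{Generalized lasso}
Let $R(x)=\|Dx\|_1$. Zero rows can be deleted and parallel rows merged without changing $R$. The cell of $x$ is determined by the sign vector $\sigma$ of $Dx$, and
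\[
L(x)=\{v:(Dv)_r=0\text{ whenever }\sigma_r=0\},\qquad\ell_x(v)=\ip{\sigma}{Dv}.
\]
So a path is nested exactly when the entries of $Dx(\lambda)$ that reach zero stay there.

We say that $D$ is \emph{of network type} if each column has at most two nonzero entries, and these have equal magnitude when there are two.

\begin{Thm}\label{thm:network}
If $D$ is of network type, then $\|Dx\|_1$ has the fusing property. The converse holds when the rows of $D$ are nonzero and pairwise nonparallel.
\end{Thm}
\begin{proof}
Let $D$ be of network type, scaled to have entries in $\{0,\pm1\}$. Let $v$ be a move at $x$, with support $J$, and look only at the columns in $J$. The rows with $\sigma_r=0$ have a one-dimensional common kernel there, so they include a set $Z$ of $|J|-1$ independent rows. Each row of $Z$ has at least two nonzero entries, since it annihilates $v$. The columns in $J$ contain at most $2|J|$ nonzero entries. Hence at most two of these lie outside $Z$, and $Dv$ has at most two nonzero entries.

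If $Dv$ has at most one, then $|\ell_x(v)|=R(v)$. Suppose it has two. Then each comes from a single entry of $D$, and each row of $Z$ has exactly two nonzero entries. Such a row forces $|v_j|=|v_{j'}|$ for a pair $j,j'\in J$. These pairs connect $J$, since otherwise the restriction of $v$ to one component would be a second vector in the kernel of $Z$. So $|v_j|$ is constant on $J$, and the two nonzero entries of $Dv$ have equal magnitude. Thus $\ell_x(v)\in\{0,\pm R(v)\}$, and Theorem~\ref{thm:criterion} applies.

Conversely, suppose that column $j$ has $k$ nonzero entries. The hyperplanes $(Dx)_r=0$ are distinct. So a generic line in direction $e_j$ lies in none of them and meets $k$ of them, at distinct points. Along this line the slope of $R$ takes $k+1$ different values, rising from $-R(e_j)$ to $R(e_j)$ in steps of size $2|D_{rj}|$. Away from the hyperplanes, $L(x)=\mbR^n$ and $e_j$ is a move. By (c), $k\le2$. If $k=2$, the middle slope is $0$, so the two steps are equal.
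\end{proof}

\begin{Cor}\label{cor:flows}
Let $D$ be of network type, let $b$ be any vector, and take any convex losses. Along the least-norm path of $\min_x\sum_if_i(x_i)+\lambda\|Dx-b\|_1$, each entry of $Dx(\lambda)-b$ is nonincreasing in magnitude and never reverses its sign.
\end{Cor}
\begin{proof}
Append the columns of $-I$ to $D$, and fix the new variables at $b$ by box constraints. The new matrix is of network type. Statement (d) is then an equality in the triangle inequality for $\|\cdot\|_1$, which must hold entry by entry.
\end{proof}

\subsection{Symmetric submodular penalties}\label{sect:submodular}
Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $F$ be submodular on $V$, with $F(\emptyset)=0$ and $F(S)=F(V\setminus S)$. Its penalty is the Lov\'asz extension
\[
R(x)=\int_{\mbR}F(\{i:x_i\ge\alpha\})\,d\alpha .
\]
We assume that $F$ is \emph{irreducible}: $F(S)>0$ for all nonempty proper subsets $S$. Otherwise RP splits into independent problems. Write $\range_A(x)=\max_{i\in A}x_i-\min_{i\in A}x_i$.

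\begin{Thm}\label{thm:submodular}
An irreducible symmetric submodular penalty has the fusing property if and only if, up to a positive factor and a relabeling of the variables, it is one of the following:
\begin{enumerate}
\item the chain, $\sum_{i<n}|x_i-x_{i+1}|$;
\item the cycle, $\sum_{i<n}|x_i-x_{i+1}|+|x_n-x_1|$;
\item the range, $\range_V(x)$;
\item a double range, $\max\{\range_V(x),\ \range_A(x)+\range_{V\setminus A}(x)\}$, where $2\le|A|\le n-2$;
\item the four-point median penalty, $\min_z\sum_{i=1}^4|x_i-z|$, where $n=4$.
\end{enumerate}
\end{Thm}
Two sets $S$ and $A$ \emph{cross} if $S\cap A$, $S\setminus A$, $A\setminus S$ and $V\setminus(S\cup A)$ are all nonempty. On nonempty proper subsets, the range has $F\equiv1$. The double range has $F(S)=2$ if $S$ crosses $A$, and $F(S)=1$ otherwise. The median penalty has $F(S)=\min\{|S|,4-|S|\}$. These functions are submodular because their extensions are convex.

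\paragraph{Notation and preliminaries.}
We write $k$ for $\{k\}$, and $S+k$ and $S-k$ for adding and removing an element. For disjoint $B$ and $K$, put $F(K|B)=F(B\cup K)-F(B)$. A partition $(K_1,K_2)$ of $K$ is \emph{additive over $B$} if $F(K|B)=F(K_1|B)+F(K_2|B)$. In that case the same identity holds for all $X_1\subseteq K_1$ and $X_2\subseteq K_2$, because $F(X_1|B)+F(X_2|B)-F(X_1\cup X_2|B)$ is nonnegative and nondecreasing in each $X_i$.

A nonempty set $K$ is \emph{connected over $B$} if it has no additive partition into nonempty parts. The union of two intersecting connected sets is connected. Every set is partitioned into its maximal connected subsets, its \emph{components}, and $F(\cdot|B)$ is additive over them. When $B$ is not mentioned, it is empty.

By symmetry of $F$, replacing $B$ by $V\setminus(B\cup K)$ preserves the connectedness of $K$ and reverses the sign of $F(K|B)$. We call this \emph{reflection}. Together with submodularity, it gives $|F(K|B)|\le F(K)$.

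The \emph{blocks} of $x$ are the components of each level set $\{i:x_i=\alpha\}$ over the set $B=\{i:x_i>\alpha\}$. For a graph, they are the usual fused groups. We use the standard description of the faces of the base polytope \cite[Section 3.3]{Fuj05}; see also \cite{Bach11}. The face $\partial R(x)$ depends only on the ordering of the entries of $x$. The space $L(x)$ consists of the vectors that are constant on each block, and the indicator of a block $K$ has slope $F(K|B)$. So a path is nested exactly when blocks only merge, and condition (c) reads
\begin{equation}\label{eq:S}
F(K|B)\in\{0,\pm F(K)\}\quad\text{whenever $K$ is connected over $B$.}
\end{equation}

The next three lemmas assume (\ref{eq:S}). We scale $F$ so that its least positive value is $1$, and call $S$ a \emph{minimum cut} if $F(S)=1$. Minimum cuts are connected.

\begin{Lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $K$ is connected and $\emptyset\ne X\subseteq K$, then $F(X)\ge F(K)$.
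\item[(ii)] If $S$ and $V\setminus S$ are both connected, then $F(S)=1$.
\item[(iii)] For each $k\in V$, the components of $V-k$ are minimum cuts, and $F(k)\in\{1,2\}$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) If $F(X)<F(K)$, some component $Y$ of $K\setminus X$ over $X$ has $F(Y|X)>0$. By (\ref{eq:S}), $F(Y|X)=F(Y)$. Since $Y$ is a component, $F(Y|K\setminus Y)=F(Y|X)$. So $(Y,K\setminus Y)$ is an additive partition of $K$, a contradiction.

(ii) Let $T$ be a minimum cut. If $T\cap S=\emptyset$ or $T\cup S=V$, then (i) and symmetry give $F(T)\ge F(S)$. Otherwise, submodularity and (i) give
\[
F(S)+F(T)\ge F(S\cap T)+F(V\setminus(S\cup T))\ge2F(S).
\]

(iii) Let $S$ be a component of $V-k$. Suppose that $V\setminus S$ has an additive partition $(X,Y)$ with $k\in X$ and $Y\ne\emptyset$. Then $F(S)=F(X)+F(Y)$. Also $F(X)=F(S\cup Y)=F(S)+F(Y)$, since $Y$ lies in the other components of $V-k$. So $F(Y)=0$, which is impossible. Hence $F(S)=1$ by (ii). If $V-k$ has $d$ components, then $F(k)=d$ and $F(k|S)=(d-1)-1$. By (\ref{eq:S}), $d\in\{1,2\}$.
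\end{proof}

If $F(k)=2$, we call $k$ a \emph{cut element}, and the two components $S_1,S_2$ of $V-k$ its \emph{sides}. Additivity and symmetry give
\begin{equation}\label{eq:sides}
F(X)=\begin{cases}F(X\cap S_1)+F(X\cap S_2)&\text{if }k\notin X,\\ F(S_1\setminus X)+F(S_2\setminus X)&\text{if }k\in X.\end{cases}
\end{equation}

\begin{Lem}\label{lem:chain}
If there is a cut element, then $R$ is the chain.
\end{Lem}
\begin{proof}
Let $S$ be a side of a cut element $k$, with $|S|\ge2$. We claim that some $u\in S$ is a cut element with sides $S-u$ and $V\setminus S$.

For $X\subseteq S$, equation (\ref{eq:sides}) gives $F(k|X)=F(S\setminus X)+1-F(X)$. This is nonincreasing in $X$, from $2$ at $X=\emptyset$ to $0$ at $X=S$. By (\ref{eq:S}), it takes no other values. Choose a minimal $X\subseteq S$ with $F(k|X)=0$, and let $u\in X$.

Suppose that $B=X-u$ is nonempty, and put $K=\{u,k\}$. By minimality, $F(k|B)=F(k|u)=2$. Since $F(k|B+u)=0$, the set $K$ is connected over $B$, and
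\[
|F(K|B)|=|F(u|B)|\le F(u)<F(u)+2=F(K).
\]
So (\ref{eq:S}) forces $F(K|B)=0$, that is, $F(u|B+k)=-2$. Hence $u$ is a cut element. Let $S_1\ni k$ and $S_2$ be its sides. By (\ref{eq:sides}) for $u$, the value $F(k|Y)$ does not depend on $Y\cap S_2$. Minimality then gives $X\cap S_2=\emptyset$. Thus $B+k\subseteq S_1$, and $F(u|B+k)\ge F(u|S_1)=0$, a contradiction.

Therefore $X=\{u\}$, and $F(u)=F(S-u)+1$. By Lemma~\ref{lem:basic}(iii), $F(u)=2$ and $F(S-u)=1$. So $(S-u,V\setminus S)$ is an additive partition of $V-u$ into minimum cuts, which proves the claim.

Apply the claim repeatedly on both sides of $k$. This orders $V$ so that every interior element is a cut element whose sides are its predecessors and its successors. By (\ref{eq:sides}), $F(X)$ is the sum of $F$ over the maximal intervals of $X$. A proper prefix or suffix has value $1$. An interior interval has the value of its complement, which is $2$. This is the cut function of the chain.
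\end{proof}

\begin{Lem}\label{lem:nocut}
If there is no cut element, then $R$ is a multiple of one of the penalties 2--5 in Theorem~\ref{thm:submodular}.
\end{Lem}
\begin{proof}
All singletons are minimum cuts. By Lemma~\ref{lem:basic}(i), so is every proper connected set. Hence $F(S)$ is the number of components of $S$, for every $S\ne V$. Submodularity, applied to $S,T$ and to $S,V\setminus T$, gives two rules for minimum cuts $S$ and $T$:
\begin{itemize}
\item If $S\cap T\ne\emptyset$ and $S\cup T\ne V$, then $S\cap T$ is a minimum cut.
\item If $S\setminus T$ and $T\setminus S$ are nonempty, then both are minimum cuts.
\end{itemize}
Call a minimum cut $S$ \emph{nontrivial} if $2\le|S|\le n-2$. There are three cases.

\emph{Case 1: there is no nontrivial minimum cut.} If $n\le3$, we have the range. If $n\ge4$, then $F(S)=|S|$ for $|S|\le n-2$. Comparing a pair with its complement gives $n=4$, and we have the median penalty.

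\emph{Case 2: some nontrivial minimum cut $A$ is crossed by no minimum cut.} Put $A'=V\setminus A$. If $S$ crosses $A$, then no component of $S$ meets both $A$ and $A'$, so $F(S)=F(S\cap A)+F(S\cap A')$. For $a\in A$ and $a'\in A'$, apply this to $\{a,a'\}$ and to its complement. We get $F(A-a)+F(A'-a')=2$, so $A-a$ and $A'-a'$ are minimum cuts. Taking intersections, so is every nonempty subset of $A$ or of $A'$. Thus $F(S)=2$ when $S$ crosses $A$. Any other nonempty proper $S$ has $F(S)=1$, because it or its complement lies in $A$ or in $A'$. This is the double range.

\emph{Case 3: nontrivial minimum cuts exist, and each is crossed by another.} Here $n\ge4$. Let $G$ be the graph on $V$ whose edges are the minimum cuts of size two. A proper set that is connected in $G$ is connected for $F$, and so is a minimum cut. A smallest nontrivial minimum cut is divided by a crossing one into two smaller minimum cuts, which must be singletons. So $G$ has an edge.

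We show that $G$ is connected. Suppose that $A\ne V$ is a component of $G$ with $|A|\ge2$. If $|A|=n-1$, delete from $A$ a leaf of a spanning tree. The complement of the remaining set is an edge leaving $A$, which is impossible. So $A$ is nontrivial. Let $T$ be an inclusion-minimal minimum cut crossing $A$. Some edge $uv$ inside $A$ has $u\in T$ and $v\notin T$, so $T-u$ is a minimum cut by the second rule. By minimality, $T\cap A=\{u\}$. Since $T$ is not an edge, $T-u$ is nontrivial, and some minimum cut $T'$ crosses it. After complementing $T'$ if needed, $u\in T'$. Then $T\cup T'\ne V$, so $T\cap T'$ is a minimum cut. It crosses $A$ and is strictly smaller than $T$, a contradiction.

Suppose that a vertex $v$ has three neighbors $a,b,c$. The second rule for $\{v,a,b\}$ and $\{v,c\}$ shows that $ab$ is an edge. So the neighbors of a vertex of degree at least three are pairwise adjacent, and have degree at least three themselves. As $G$ is connected, it is complete, and we have the range.

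Otherwise $G$ is a path or a cycle. It is not a path, because the complement of its interior would be an edge joining its ends. So $G$ is a cycle, and all proper arcs are minimum cuts. Suppose that a minimum cut $T$ is not an arc. Let $u,v\in T$ bound one maximal arc of $V\setminus T$, and let $J$ be the other open arc between $u$ and $v$. Then $J\setminus T\ne\emptyset$, so $T\setminus J=\{u,v\}$ is a minimum cut. This would be a chord of $G$. Hence $F(S)$ is the number of maximal arcs of $S$, and $R$ is half the cycle penalty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:submodular}]
Necessity follows from Theorem~\ref{thm:criterion} and Lemmas~\ref{lem:chain} and~\ref{lem:nocut}. The chain and the cycle have the fusing property by Theorem~\ref{thm:network}.

The other three functions take values in $\{0,1,2\}$. So after reflection, a violation of (\ref{eq:S}) has $F(K)=2$ and $F(K|B)=1$. Then $B\ne\emptyset$, so $F(B)=1$ and $F(B\cup K)=2$. The range never takes the value $2$. For the median penalty we would need $|K|=|B\cup K|=2$, which is impossible. For the double range, $K$ and $B\cup K$ cross $A$ and $B$ does not. So $B$ lies on one side, say $B\subseteq A$. Then $F(K\cap A|B)=0$ and $F(K\setminus A|B)=1$, so $K$ is not connected over $B$.
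\end{proof}

\subsection{Absolute norms}
A norm is \emph{absolute} if it depends only on $|x_1|,\dots,|x_n|$. Sorted $\ell_1$ norms and overlapping $\ell_1/\ell_\infty$ group norms are examples.

\begin{Thm}\label{thm:absolute}
A polyhedral absolute norm has the fusing property if and only if it is obtained from terms $c_1|x_1|,\dots,c_n|x_n|$, with all $c_j>0$, by sums and maxima that use each term exactly once.
\end{Thm}
\begin{proof}
For sufficiency, let $R_1$ and $R_2$ be norms on disjoint sets of variables that satisfy (c). At a point $x=(x^1,x^2)$, let $L_1,L_2$ and $\ell_1,\ell_2$ be their subspaces and slopes. For $R_1+R_2$ we have $L(x)=L_1\oplus L_2$. Each move lies in one summand, so (c) holds.

Now let $R=\max\{R_1,R_2\}$. If $R_1(x^1)>R_2(x^2)$, a move is either a move of $R_1$ or has slope zero, and the opposite case is symmetric. If the two values are equal, then
\[
L(x)=\{(v^1,v^2)\in L_1\oplus L_2:\ell_1(v^1)=\ell_2(v^2)\},
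\]
and the slope is the common value. Let $v=(v^1,v^2)$ be a move of slope $1$. By (P4), each $L_i$ has a move $w^i$ of slope $1$ supported inside $\supp v^i$. Then $(w^1,w^2)\in L(x)$, so it equals $v$. Hence $R(v)=\max\{R_1(w^1),R_2(w^2)\}=1$.

For necessity, scale the variables so that $R(e_j)=1$. Applying (c) in the full-dimensional cells shows that the vertices of $P$ lie in $\{0,\pm1\}^n$. Since $R$ is absolute,
\[
R(x)=\max_{S\in\mathcal I}\sum_{j\in S}|x_j|
\]
for a family $\mathcal I$ that is closed under subsets and contains all singletons. Statement (d) passes to the restriction of $R$ to any set of variables, since the others can be fixed at zero by box constraints. So (c) also holds for these restrictions.

Suppose that a minimal set $S\notin\mathcal I$ has at least three elements. Restricted to $S$, the norm is $\sum_j|x_j|-\min_j|x_j|$. At $(1,1,2,\dots,2)$, the move $e_1+e_2$ has slope $1$ and norm $2$, contradicting (c). So $\mathcal I$ is the family of cliques of a graph $G$.

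Suppose that $G$ has an induced path on four vertices. Restricted to them, the norm is $\max\{|x_1|+|x_2|,\,|x_2|+|x_3|,\,|x_3|+|x_4|\}$. At $(2,1,1,2)$, the move $e_2+e_3$ has slope $1$ and norm $2$, again a contradiction.

By Seinsche's theorem \cite{Sei74}, a graph on at least two vertices with no induced four-vertex path is disconnected or has a disconnected complement. In the first case $R$ is a maximum of two restrictions, and in the second it is a sum. Induction on $n$ completes the proof.
\end{proof}

\section{Constructing paths with infinitely many fusing values}\label{sect:infinite}
A penalty without the fusing property might still have a bounded number of splits, as happens for the squared loss. For symmetric submodular penalties and general convex losses, it never does.

\begin{Thm}\label{thm:infinite}
Let $R$ be an irreducible symmetric submodular penalty on $n$ variables. If $R$ is listed in Theorem~\ref{thm:submodular}, then for all convex losses the blocks of $x(\lambda)$ change at most $n-1$ times. Otherwise there are $C^\infty$ losses, with second derivatives bounded above and below by positive constants, for which two blocks merge and split infinitely often.
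\end{Thm}
\begin{proof}
The first statement is Corollary~\ref{cor:count}. For the second, we find two adjacent blocks that are pulled in the same direction, and then let their speeds alternate.

Since (\ref{eq:S}) fails, reflection gives a set $K$, connected over some $B$, with $0<F(K|B)<F(K)$. For this $K$, choose such a $B$ minimal. It is nonempty. Let $H$ be a component of $B$, and put $B'=B\setminus H$. For $X\subseteq H$ we have $F(X|B')=F(X)$. So $H$ is connected over $B'$, and $F(H|B')=F(H)>0$.

We claim that $H\cup K$ is connected over $B'$. An additive partition of it induces additive partitions of $H$ over $B'$ and of $K$ over $B$. It can therefore split neither set, so it must be $(H,K)$. But then $F(X|B)=F(X|B')$ for all $X\subseteq K$, contradicting the minimality of $B$.

Let $\bar x$ equal $1$ on $H$ and $0$ on $K$. Give it distinct values above $1$ on $B'$, and distinct negative values elsewhere. Its blocks are $H$, $K$ and singletons. Take $s$ in the relative interior of $\partial R(\bar x)$, and obtain $s^0$ by averaging $s$ over each block. By (P1), $s^0$ lies in the affine hull of $\partial R(\bar x)$. Its entries are $F(H)/|H|>0$ on $H$ and $F(K|B)/|K|>0$ on $K$.

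Let $g\ge0$ be a $C^\infty$ function with $|g'|\le1/2$ that is positive exactly on the intervals $(2^{-2j-1},2^{-2j})$, $j\ge1$. A sum of bump functions with rapidly decreasing heights will do. Then $h(\tau)=\tau+g(\tau)$ is a diffeomorphism of $\mbR$. Define a curve and losses by
\[
y_i(\tau)=\begin{cases}h(\tau),& i\in H,\\ \tau,& i\in K,\\ \bar x_i+\tau s_i,&\text{otherwise},\end{cases}
\qquad
f_i'(t)=\begin{cases}s^0_i\,h^{-1}(t)-s_i,& i\in H,\\ s_i^0\,t-s_i,& i\in K,\\ t-\bar x_i-s_i,&\text{otherwise}.\end{cases}
\]
These losses have the stated regularity, and $-f_i'(y_i(\tau))=s_i-\tau s^0_i$ for every $i$.

For small $\tau\ge0$, the entries of $y(\tau)$ are ordered like those of $\bar x$, except that $H$ and $K$ are level when $g(\tau)=0$. So $y(\tau)$ lies in the closure of the cell of $\bar x$. By (P3), it satisfies the optimality condition for $\lambda=1-\tau$, and hence $x(1-\tau)=y(\tau)$. The set $H\cup K$ is one block when $g(\tau)=0$ and two blocks when $g(\tau)>0$. These two situations alternate on infinitely many intervals as $\tau\downarrow0$.
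\end{proof}

\section{Conclusions}\label{sect:conclusion}
For polyhedral seminorms, the fusing property for all convex losses is decided by the slopes of finitely many moves. Among generalized lasso penalties, it belongs exactly to those that charge for the imbalance of a flow in a bidirected network. Among irreducible symmetric submodular penalties it belongs to five types, and all the others admit infinitely many splits. Among absolute norms it belongs to the formulas in sums and maxima that use each variable once. In particular, a loss-independent bound on the number of fusing values exists on no connected weighted graph except the uniform path and cycle. On all unweighted graphs, Corollary~\ref{cor:eps} still bounds the size of an $\epsilon$-accurate path.

Two questions remain open here. Outside the three families, we have the criterion but no explicit list. Outside the submodular family, we have not determined which penalties allow splits but only boundedly many.

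\end{document}
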